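# Restricted planar N-Median Problems and N-SUM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far Nickel's $O(M\log M)$ bound for the rectilinear 2-Median problem with a forbidden rectangle extends to polygonal forbidden regions and to more facilities. For two new facilities it extends to every polygonal region: with $M$ existing facilities and $K$ edges, an optimal solution is found in $O(n\log n)$ time, where $n=M+K$.

For $N$ new facilities the problem is at least as hard as $N$-SUM, even with four existing facilities, 0–1 weights, interactions along a path and one simple forbidden polygon. In particular it is 3SUM-hard for $N=3$ and W[1]-hard with parameter $N$.

This lower bound is matched. If $N\ge2$, $M\ge4$ and a finite set of edge directions containing both diagonals are fixed, and the data are polynomially bounded integers, then the problem has exactly the same time exponent as $N$-SUM.

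**Keywords:** Location Theory, Restricted Location Problems, Multi-facility Location Problems, Lower Bounds

## 1 Introduction

Median problems with forbidden regions are well understood when the new facilities do not interact; see [Batta et al., 1989] and [Hamacher and Nickel, 1995]. Two interacting facilities were studied in [Nickel, 1993]. That paper presents an $O(M\log M)$ algorithm for the $l_1$-norm and an axis-parallel forbidden rectangle, indicates an extension to convex polygons, and announces methods for $N$ new facilities.

If $N$ is part of the input, the unrestricted problem is solved by minimum cuts [Picard and Ratliff, 1978]. The restricted problem has been approached by interior point methods [Fliege and Nickel, 2000] and is APX-hard [Maier and Hamacher, 2019]. These results leave open what happens for three facilities, or for any other fixed number. To our knowledge no superlinear lower bound, conditional or not, has been given for that case.

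We are given existing facilities $Ex_m=(a_m,b_m)$, $m=1,\dots,M$, and non-negative weights $w_{mj}$ and $v_{ij}$. The forbidden region $\mathcal R$ is a compact set bounded by pairwise disjoint simple closed polygons with at most $K$ edges in total. The restricted $N$-Median problem (RNM) asks for new facilities $X_j=(x_j,y_j)$ in $F:=\mathbb R^2\setminus int(\mathcal R)$ which minimize

$$f(X_1,\dots,X_N):=\sum_{j=1}^N\sum_{m=1}^M w_{mj}\,l_1(Ex_m,X_j)+\sum_{i<j}v_{ij}\,l_1(X_i,X_j).$$

We compare it with the problem $N$-SUM: given lists $A_1,\dots,A_N$ of at most $K$ integers each, decide whether one number can be chosen from each list so that the sum is zero. Our results are the following.

1. $N$-SUM reduces to (RNM) with $M=4$, weights in $\{0,1\}$, interactions along a path, and a simple polygon with $O(NK)$ edges (Theorem 3.3).
2. Conversely, for fixed $N$, $M$ and edge directions, and polynomially bounded integer data, (RNM) reduces to polylogarithmically many instances of $N$-SUM of size $O(K)$ (Theorem 4.2).
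3. (R2M) can be solved in $O(n\log n)$ time, $n=M+K$, for every polygonal region (Theorem 5.4).

So a near-linear bound for all polygons holds for two facilities, and it cannot hold for three unless 3SUM has a near-linear algorithm.

Reductions from 3SUM to geometric problems go back to [Gajentaan and Overmars, 1995]; for reductions from $N$-SUM see [Künnemann and Nusser, 2022]. They used to be combined with the hypothesis that $N$-SUM needs time $K^{\lceil N/2\rceil-o(1)}$. That hypothesis was recently refuted for $N=3$ [Alman and Vassilevska Williams, 2026] and, with randomization, for all odd $N\ge3$ [Chan et al., 2026]. We do not use it. An equivalence remains exact whatever the complexity of $N$-SUM turns out to be, and it also carries the new algorithms over to location theory.

Section 2 collects the basic concepts. The lower bound is constructed in Section 3 and matched in Section 4. Section 5 treats two facilities, and Section 6 lists what remains open.

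## 2 Basic Concepts

Let $B$ be a closed axis-parallel rectangle which contains $\mathcal R$ and all existing facilities in its interior, and put $G:=F\cap B$.

**Lemma 2.1.** *(RNM) has an optimal solution in $G^N$.*

**Proof.** Project every new facility coordinatewise onto $B$. No $l_1$-distance increases, and a facility that moves lands on $\partial B\subseteq F$. On the compact set $G^N$ the minimum is attained. □

In Sections 3 and 4 all coordinates and weights are integers and we work on the word RAM. Consider a problem whose instances come with a size bound $K$. Its *exponent* is the infimum of all $s\ge1$ with the following property: for every constant $\gamma$, the instances whose numbers have absolute value at most $K^\gamma$ can be solved in time $O(K^s)$. There is a deterministic and a bounded-error randomized version of this notion, and our reductions apply to both.

The exponent of $N$-SUM is at most $\lceil N/2\rceil$, by sorting the sums of each half of the lists.

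With parameter $N$, the problem $N$-SUM is W[1]-hard; see [Downey and Fellows, 1995] and [Abboud et al., 2014]. We recall the argument for our version with separate lists. To find a $k$-clique in a graph with vertices $1,\dots,q$, use numbers in base $q+1$ with one digit for each ordered pair $(i,j)$ of distinct indices up to $k$.

- For each $i$, one list contains, for each vertex $u$, the number with digit $u$ in all positions $(i,\cdot)$.
- For each $i<j$, one list contains, for each ordered pair $(u,u')$ of adjacent vertices, the negative of the number with digits $u,u'$ in positions $(i,j),(j,i)$.

The zero sums correspond to the $k$-cliques.

## 3 A lower bound for (RNM)

The construction has two parts. The weights make the unrestricted optimal solutions into staircases, and the forbidden region prescribes where a staircase may bend. Encoding a sum by successive choices among parallel segments is in the spirit of hardness proofs for geometric shortest paths, such as [Dror et al., 2003].

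Let $N\ge2$ and $L>0$. The existing facilities are the corners of the square $Q:=[0,L]^2$:

$$Ex_1=(0,0),\quad Ex_2=(L,L),\quad Ex_3=(L,0),\quad Ex_4=(0,L).$$

With the abbreviations $X_0:=Ex_1$ and $X_{N+1}:=Ex_2$, the objective function is

$$f=\sum_{j=0}^{N}l_1(X_j,X_{j+1})+\sum_{\substack{1\le j\le N\\ j\text{ odd}}}l_1(Ex_3,X_j)+\sum_{\substack{1\le j\le N\\ j\text{ even}}}l_1(Ex_4,X_j).\tag{3.1}$$

We call $(X_1,\dots,X_N)$ a *staircase* if, for $j=0,\dots,N$, the step from $X_j$ to $X_{j+1}$ goes horizontally to the right for even $j$ and vertically upwards for odd $j$. Steps of length zero are allowed. Every staircase lies in $Q$. Define

$$\delta_j:=(-1)^{j+1}(x_j-y_j).$$

**Lemma 3.1.**

a) *We have $f\ge(N+1)L$, with equality exactly for staircases.*

b) *Every staircase satisfies $\delta_1+\dots+\delta_N=L$. Conversely, any non-negative numbers $\delta_1,\dots,\delta_N$ with sum $L$ belong to a staircase.*

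**Proof.** ad a) We bound each term of (3.1) from below. For even $j$ use

$$l_1(X_j,X_{j+1})\ge x_{j+1}-x_j,\qquad l_1(Ex_4,X_j)\ge L+x_j-y_j,$$

and for odd $j$ use

$$l_1(X_j,X_{j+1})\ge y_{j+1}-y_j,\qquad l_1(Ex_3,X_j)\ge L-x_j+y_j.$$

In the sum of these bounds the coordinates of $X_1,\dots,X_N$ cancel. Each new facility leaves the constant $L$, and $X_{N+1}$ contributes another $L$. The inequalities on the left are all tight exactly for staircases. Those on the right are tight everywhere in $Q$.

ad b) Put $p_0:=0$, $p_j:=x_j$ for odd $j$, and $p_j:=y_j$ for even $j$. In a staircase we have

$$X_j=(p_j,p_{j-1})\ \text{ for odd }j,\qquad X_j=(p_{j-1},p_j)\ \text{ for even }j,$$

and the last step forces $p_N=L$. So $\delta_j=p_j-p_{j-1}$, and the sum telescopes to $L$. Conversely, inserting $p_j:=\delta_1+\dots+\delta_j$ into these formulas gives a staircase. □

Now let $A_1,\dots,A_N\subseteq[-U,U]$ be non-empty lists of integers, with $U\ge1$. All facilities share the same forbidden region, so the lists must be merged into one set. Define

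$$\Gamma:=NU+1,\qquad T:=(2^N-1)\Gamma,\qquad\lambda:=2N+2,\qquad L:=\lambda(N^2+1)T,$$

$$S:=\{\lambda(NT+2^{j-1}\Gamma+a)\;:\;1\le j\le N,\ a\in A_j\},\qquad S^\pm:=S\cup(-S).$$

Since $0<2^{j-1}\Gamma+a<T$, every $s\in S$ satisfies

$$\lambda NT<s<\lambda(N+1)T<L.\tag{3.2}$$

**Lemma 3.2.** *If the $N$-SUM instance has a solution, then $L$ is a sum of $N$ elements of $S$. If $L$ is a sum of $N$ elements of $S^\pm$, repetitions allowed, then the instance has a solution.*

**Proof.** The first claim follows by adding the elements of $S$ that belong to a solution.

For the second, suppose that one summand is negative. By (3.2) the sum is then smaller than $\lambda(N-1)(N+1)T<L$. So all summands lie in $S$. Let the $i$-th one come from $\alpha_i\in A_{j_i}$. Then

$$\Gamma\Big(\sum_i2^{j_i-1}-(2^N-1)\Big)=-\sum_i\alpha_i.$$

The right side has absolute value at most $NU<\Gamma$, so both sides vanish.

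Thus $2^N-1$ is written as a sum of $N$ powers of two. If two of them were equal, repeated merging of equal powers would give a binary expansion of $2^N-1$ with fewer than $N$ ones. So the $j_i$ are distinct, and the $\alpha_i$ form a solution. □

The forbidden region is a comb, obtained by cutting parallel slots into a tilted rectangle:

$$\mathcal R:=\{|x-y|\le L+2,\ -2\le x+y\le2L+4\}\ \setminus\bigcup_{s\in S^\pm}\{|x-y-s|<2,\ x+y<2L+2\}.$$

The elements of $S^\pm$ are multiples of $\lambda\ge6$ and have absolute value below $L$. So the slots have disjoint closures, and $\mathcal R$ is a simple polygon with $8|S|+4$ edges of slope $\pm1$. At each vertex both $x-y$ and $x+y$ are even, so the vertices are integral. The square $Q$ lies in the interior of the tilted rectangle and below the ends of the slots. Hence

$$F\cap Q=\{(x,y)\in Q\;:\;|x-y-s|\le2\text{ for some }s\in S^\pm\}.\tag{3.3}$$

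**Theorem 3.3.** *The instance of (RNM) given by (3.1) and the comb $\mathcal R$ has optimal value $(N+1)L$ if and only if the $N$-SUM instance has a solution. It is constructed in polynomial time. For fixed $N$ it has $O(K)$ edges and coordinates of size $O(U)$, and it is constructed with $O(K\log K)$ operations.*

**Proof.** If there is a solution, Lemma 3.2 gives $\delta_1,\dots,\delta_N\in S$ with sum $L$. By Lemma 3.1 they belong to a staircase, which has value $(N+1)L$. It is feasible by (3.3), and it is optimal by Lemma 3.1 a).

Conversely, a feasible solution of value $(N+1)L$ is a staircase. By (3.3) and the symmetry of $S^\pm$ there are $s_j\in S^\pm$ with $|\delta_j-s_j|\le2$. Since $\sum_j\delta_j=L$, we get

$$\Big|\sum_js_j-L\Big|\le2N<\lambda.$$

Both $\sum_js_j$ and $L$ are multiples of $\lambda$, so they are equal, and Lemma 3.2 gives a solution.

All numbers have $O(N+\log U)$ bits, and listing the vertices of $\mathcal R$ only requires sorting $S$. □

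**Corollary 3.4.** *Restrict (RNM) to four existing facilities, weights in $\{0,1\}$, interactions along a path, and a simple polygon with edges of slope $\pm1$.*

a) *For each fixed $N\ge2$, its exponent is at least that of $N$-SUM.*

b) *It is W[1]-hard with parameter $N$.*

c) *It is NP-hard if $N$ is part of the input and numbers are written in binary.*

**Proof.** Parts a) and b) follow from Theorem 3.3, which preserves $N$. For c), write Subset Sum with items $\alpha_1,\dots,\alpha_N$ as $N$-SUM with lists $\{0,\alpha_j\}$, and subtract the target from the first list. □

**Example 3.1.** For illustration let $N=3$ and $L=13$, and shrink the slots to the lines $x-y\in\{\pm3,\pm4,\pm6\}$. The identity $3+4+6=13$ gives the feasible staircase

$$X_1=(3,0),\qquad X_2=(3,7),\qquad X_3=(13,7),$$

with value $26+10+9+7=4\cdot13$. For $L=17$ no three of the six numbers have sum $L$, so the optimal value exceeds $4\cdot17$.

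**Remark.** If the slots run through the whole tilted rectangle, (3.3) is unchanged and $\mathcal R$ becomes a union of disjoint parallel rectangles. The linear map $(x,y)\mapsto(x-y,x+y)$ turns $l_1$ into $l_\infty$. So for the $l_\infty$-norm the results hold with an axis-parallel comb.

For the $l_1$-norm, axis-parallel edges do not remove W[1]-hardness either, if we allow holes and more existing facilities. The proof follows the grid tiling method of [Marx, 2007].

**Theorem 3.5.** *(RNM) is W[1]-hard with parameter $N$ for connected regions with axis-parallel edges, even with $M=O(N)$ and polynomially bounded integer data.*

**Proof.** We look for a clique of size $k\ge2$ in a simple graph with vertices $1,\dots,q$. Put $L:=2q+2$ and

$$Q_{ij}:=[iL,(i+1)L]\times[jL,(j+1)L],\qquad1\le i,j\le k.$$

Let $\mathcal R$ be $[0,(k+2)L]^2$ without the open unit squares with lower left corners $(iL+2u,\,jL+2u')$. Here $u,u'$ run over all vertices with $u=u'$ if $i=j$, and over all adjacent vertices if $i\ne j$.

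The existing facilities are the corners of the $Q_{ij}$. There is one new facility $X_{ij}=(x_{ij},y_{ij})$ for each $Q_{ij}$. The objective consists of three kinds of terms.

- For each $X_{ij}$, take its distances to two opposite corners of $Q_{ij}$. Their sum is at least $2L$, with equality exactly if $X_{ij}\in Q_{ij}$.
- For each row $j$, take $2\sum_{i<k}l_1(X_{ij},X_{i+1,j})$, the distances from $X_{1j}$ to the two left corners of $Q_{1j}$, and those from $X_{kj}$ to the two right corners of $Q_{kj}$. Their sum is at least
$$2(x_{kj}-x_{1j})+\big(2(x_{1j}-L)+L\big)+\big(2((k+1)L-x_{kj})+L\big)=2(k+1)L.$$
If all facilities lie in their squares, equality holds exactly if the row has a common $y$-coordinate.
- For each column, take the same terms with $x$ and $y$ exchanged.

Hence $f\ge2k^2L+4k(k+1)L$. A feasible solution attaining this bound selects one vertex $u_i$ for each column and one vertex $u'_j$ for each row. The holes force $u_i=u_i'$ and make $u_i,u_j$ adjacent for $i\ne j$. Conversely, a clique $u_1,\dots,u_k$ attains the bound with $X_{ij}=(iL+2u_i,\,jL+2u_j)$. □

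## 4 Solving (RNM) with N-SUM

We now show that Corollary 3.4 a) cannot be improved when $M$ and the edge directions are fixed. Feasibility and optimality lead to inequalities, whereas $N$-SUM tests one equation. The first lemma closes this gap with the truncation technique of [Vassilevska and Williams, 2009] and [Nederlof et al., 2012].

**Lemma 4.1.** *Let $C_1,\dots,C_N\subseteq\mathbb Z^d$ be lists of at most $K$ vectors, with entries of absolute value at most $2^\ell$. Whether there are $c_j\in C_j$ with $c_1+\dots+c_N\ge0$ componentwise can be decided by $((\ell+1)(N+1))^d$ instances of $N$-SUM. Their lists have length at most $K$, and their numbers have $O(d(\ell+\log N))$ bits.*

**Proof.** First let $d=1$ and put $S_h:=\sum_j\lfloor c_j/2^h\rfloor$ for $0\le h\le\ell$. Then

$$2S_{h+1}\le S_h\le2S_{h+1}+N\qquad\text{and}\qquad S_\ell\le N.$$

If some $S_h$ is non-negative, so is $S_0$. If $S_0\ge0$, take the largest $h$ with $S_h\ge0$. Either $h=\ell$ or $S_{h+1}<0$, and in both cases $S_h\le N$. Hence $\sum_jc_j\ge0$ if and only if $S_h=i$ for some $0\le h\le\ell$ and $0\le i\le N$.

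For general $d$, enumerate one pair $(h_r,i_r)$ for each coordinate $r$. We must test whether all numbers

$$e_r:=\sum_j\lfloor c_{jr}/2^{h_r}\rfloor-i_r$$

vanish. Since $|e_r|<P:=N2^{\ell+1}+1$, this is equivalent to $\sum_re_rP^{r-1}=0$. The left side is a constant plus one term for each chosen vector. Adding the constant to the first list gives an instance of $N$-SUM. □

**Theorem 4.2.** *Fix $N$, $M$ and a finite set $\mathcal D$ of rational directions. Consider instances of (RNM) whose edges have directions in $\mathcal D$ and whose data are integers of absolute value at most $U\ge2$. An optimal solution can be found with $(\log U)^{O(1)}$ calls of $N$-SUM and $K(\log U)^{O(1)}$ further operations. The calls have lists of length $O(K)$ and numbers of absolute value $U^{O(1)}$. All constants depend only on $N$, $M$ and $\mathcal D$.*

**Proof.** We may let $K$ be the actual number of edges. The vertices are distinct integer points, so $\log K=O(\log U)$. Take $B=[-U-1,U+1]^2$.

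*Trapezoids.* The vertical decomposition covers $G$ by $O(K)$ closed trapezoids contained in $G$, some of which may be triangles. It is computed in $O(K\log K)$ time [de Berg et al., 2008].

Each trapezoid has the form $\{X:AX\le b\}$, where the four rows of $A$ are primitive integer normals of its vertical, upper and lower sides. Every side lies on a line through an integer point of $B$, so $b$ is integral and of size $O(U)$. We call $A$ the *shape* of the trapezoid. There are $O(1)$ shapes.

*Patterns.* The horizontal and vertical lines through the existing facilities divide $B$ into closed cells. A *pattern* prescribes a cell and a shape for each new facility, an order $x_{\pi(1)}\le\dots\le x_{\pi(N)}$, and an order of the $y_j$. There are $O(1)$ patterns. On the solutions that respect the cells and orders of a pattern, $f$ is affine with integer coefficients of size $O(U^2)$.

Given a pattern and trapezoids $T_1,\dots,T_N$ of the prescribed shapes, minimizing $f$ over these solutions subject to $X_j\in T_j$ is a bounded linear program. By Lemma 2.1, the optimal value of (RNM) is the least value of all these programs.

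Their constraint matrices belong to a fixed finite set, and their right-hand sides are integral. By Cramer's rule there is a constant integer $\Delta\ge1$ such that all their finite values are multiples of $1/\Delta$.

*Testing a value.* Fix a pattern and an integer $z=O(U^2)$. The program for $T_1,\dots,T_N$ has a solution with $\Delta f\le z$ exactly if a system

$$C\xi\le\beta_0+\beta_1(T_1)+\dots+\beta_N(T_N),\qquad\xi\in\mathbb R^{2N},\tag{4.1}$$

is solvable. Here $\beta_j(T_j)$ contains the right-hand side of $T_j$ in the four rows describing $X_j\in T_j$, and zeros elsewhere. The vector $\beta_0$ accounts for the remaining rows. The system has $O(1)$ rows and integer entries of size $O(U^2)$.

The essential point is that $C$ does not depend on the chosen trapezoids. Fourier–Motzkin elimination of the $2N$ variables therefore gives one non-negative integer matrix $\Lambda$, with $O(1)$ rows and entries of size $U^{O(1)}$, such that (4.1) is solvable exactly if

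$$\Lambda\beta_0+\Lambda\beta_1(T_1)+\dots+\Lambda\beta_N(T_N)\ge0.$$

Let $C_j$ be the list of vectors $\Lambda\beta_j(T)$, where $T$ runs over the trapezoids with the shape prescribed for $X_j$. Add $\Lambda\beta_0$ to the vectors in $C_1$. Now Lemma 4.1, with $d=O(1)$ and $\ell=O(\log U)$, decides whether suitable trapezoids exist.

*Finding a solution.* Binary search over $z$, testing all patterns, finds the optimal value and a pattern attaining it in $O(\log U)$ rounds. Repeatedly halving the lists finds suitable $T_1,\dots,T_N$ with $O(\log K)$ more tests. Their linear program has constant size and yields an optimal solution. □

If the $N$-SUM algorithm is randomized, repeating each call $O(\log U)$ times keeps the total error bounded. Together with Section 3 we obtain the main result.

**Theorem 4.3.** *Fix $N\ge2$, $M\ge4$ and a finite set $\mathcal D$ of rational directions containing both diagonals. Then (RNM) with $M$ existing facilities and edge directions in $\mathcal D$ has the same exponent as $N$-SUM.*

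**Proof.** For $U=K^{O(1)}$, Theorem 4.2 shows that the exponent of (RNM) is at most that of $N$-SUM. Corollary 3.4 a) gives the reverse inequality, after adding $M-4$ existing facilities of weight zero. □

3SUM on polynomially bounded integers can be solved by a randomized algorithm in time $O(K^{1.921})$ [Carmel, 2026]. For every odd $N\ge3$, the randomized exponent of $N$-SUM is smaller than $\lceil N/2\rceil$ [Chan et al., 2026]. Theorem 4.2 therefore gives the following bounds.

**Corollary 4.4.** *For fixed $N\ge2$, $M$ and $\mathcal D$, and polynomially bounded integer data, (RNM) can be solved in time $K^{\lceil N/2\rceil}(\log K)^{O(1)}$. For odd $N$, randomization gives a strictly smaller exponent. For $N=3$ it gives time $K^{1.921}(\log K)^{O(1)}$.*

**Remark.** Theorem 4.3 also holds for the restricted multicriterial decision problem with a fixed number of criteria. There we ask for a feasible solution with $f^r\le z_r$ for several median functions $f^r$ and integer bounds $z_r$. The projection in Lemma 2.1 increases no criterion, and each criterion adds one row to (4.1). The lower bound already holds for one criterion.

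## 5 Solving (R2M)

For $N=2$ we need no restriction on $M$ or on the edge directions. The data may be real, and we count arithmetic operations and comparisons. Write $v:=v_{12}$ and

$$f_j(X):=\sum_mw_{mj}\,l_1(Ex_m,X)=g_j(x)+h_j(y).$$

Then $f=f_a(x_1,x_2)+f_b(y_1,y_2)$, where

$$f_b(y_1,y_2):=h_1(y_1)+h_2(y_2)+v|y_1-y_2|$$

and $f_a$ is defined in the same way from $g_1,g_2$. The functions $g_j,h_j$ are convex and piecewise linear. Their breakpoints, slopes and values at the breakpoints are tabulated in $O(M\log M)$ time. We assume $M\ge2$.

The first lemma is the usual simultaneous search in sorted arrays.

**Lemma 5.1.** *Consider a constant number of convex piecewise linear functions of one variable, each with at most $M$ breakpoints. If their sorted breakpoints and slopes are accessible in constant time, their sum can be minimized over a compact interval in $O(\log M)$ time.*

**Proof.** We maintain an interval $[l,r]$ containing a minimizer. For each summand we maintain a range of consecutive breakpoints which includes all its breakpoints in $(l,r)$. Let $t_i$ be the middle breakpoint of the $i$-th range, if that range is non-empty. If some $t_i$ lies outside $(l,r)$, we delete it and the half of its range beyond it.

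Otherwise let $s$ be the sum of the right slopes of the summands at their points $t_i$. A summand with empty range contributes its constant slope on $(l,r)$.

- If $s\ge0$, the whole sum has non-negative right slope at $\max t_i$, and we set $r:=\max t_i$.
- If $s<0$, it has negative right slope at $\min t_i$, and we set $l:=\min t_i$.

In both cases half of a range can now be deleted. After $O(\log M)$ rounds the sum is affine on $[l,r]$, and we compare the two endpoints. □

Call a solution *aligned* if $x_1=x_2$ or $y_1=y_2$. We treat aligned solutions first.

Let $(y_1^*,y_2^*)$ be an unrestricted minimizer of $f_b$ with both coordinates among the $b_m$. It is classical that one exists; see [Nickel, 1993, Corollary 3.2]. It is found by two scans of the sorted $b_m$ with prefix minima, one for $y_1\le y_2$ and one for $y_1\ge y_2$. The next lemma is a proximity statement of the kind familiar from [Hochbaum and Shanthikumar, 1990].

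**Lemma 5.2.** *Let $Y\subseteq\mathbb R$ be compact with $\min Y\le y_j^*\le\max Y$ for $j=1,2$. Define*

$$y_j^-:=\max\{y\in Y:y\le y_j^*\},\qquad y_j^+:=\min\{y\in Y:y\ge y_j^*\}.$$

*Then $f_b$ attains its minimum over $Y^2$ in $\{y_1^-,y_1^+\}\times\{y_2^-,y_2^+\}$.*

**Proof.** Let $s_j$ be the right slope of $h_j$ at $y_j^*$. By optimality, the directional derivatives of $f_b$ in the directions $(1,1)$ and $(1,0)$ are non-negative. This gives

$$s_1+s_2\ge0,\qquad s_1+v\ge0,\qquad s_1-v\ge0\ \text{ if }y_1^*<y_2^*.$$

The same holds with the indices exchanged.

Take $(y_1,y_2)\in Y^2$ and put $y_j(t):=\min\{y_j,\max\{t,y_j^+\}\}$. We show that the continuous piecewise linear function $\psi(t):=f_b(y_1(t),y_2(t))$ is non-decreasing. Let $t$ differ from all $y_j$, all $y_j^+$ and all breakpoints of the $h_j$. Coordinate $j$ moves at time $t$ exactly if $y_j^+<t<y_j$. Then $y_j(t)=t$, and $h_j'(t)\ge s_j$ by convexity. If no coordinate moves, $\psi'(t)=0$. Up to symmetry three cases remain.

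**Case 1** Both coordinates move. Then $\psi'(t)\ge s_1+s_2\ge0$.

**Case 2** Only the first moves, and $y_2(t)<t$. Then $\psi'(t)\ge s_1+v\ge0$.

**Case 3** Only the first moves, and $y_2(t)>t$. Then $y_2^+>t>y_1^+$, which implies $y_2^*>y_1^*$. So $\psi'(t)\ge s_1-v\ge0$.

Comparing small and large $t$, we see that replacing each $y_j$ by $\min\{y_j,y_j^+\}$ does not increase $f_b$. By reflection, neither does raising each coordinate afterwards to at least $y_j^-$. The resulting coordinates lie in $Y\cap[y_j^-,y_j^+]=\{y_j^-,y_j^+\}$. □

We apply this to the vertical slices $Y=\{y:(x,y)\in G\}$ and obtain four functions $y_j^\pm(x)$. They are well defined because the top and bottom of $B$ belong to $G$. If some optimal solution in $G^2$ has $x_1=x_2=x$, then one of the four solutions

$$\big((x,y_1^\pm(x)),\,(x,y_2^\pm(x))\big)\tag{5.1}$$

is optimal, where the two signs are chosen independently.

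Split the $x$-range at the vertices of $\mathcal R$ and $B$, and at the points where an edge crosses one of the lines $y=y_j^*$. On each of the $O(K)$ open intervals, each $y_j^\pm$ either equals $y_j^*$ or follows one edge, so it is affine. A plane sweep computes these pieces and the values at the split points in $O(K\log K)$ time.

Since $G$ is closed, each affine piece stays feasible on the closure of its interval. There the objective value of (5.1) is a sum of a constant number of convex piecewise linear functions of $x$, to which Lemma 5.1 applies.

It remains to treat solutions that are not aligned. For $\sigma\in\{-1,1\}^2$ define the convex functions

$$\varphi_1^\sigma(X):=f_1(X)+v\langle\sigma,X\rangle,\qquad\varphi_2^\sigma(X):=f_2(X)-v\langle\sigma,X\rangle.$$

If the signs of $X_1-X_2$ agree with $\sigma$, zeros allowed, then

$$f(X_1,X_2)=\varphi_1^\sigma(X_1)+\varphi_2^\sigma(X_2).\tag{5.2}$$

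For each $\sigma$, put into $P_j$ one minimizer of $\varphi_j^\sigma$ on each edge of $\mathcal R$. Also choose one minimizer $Z_j^\sigma$ of $\varphi_j^\sigma$ on $B$, and put it into $P_j$ if it lies in $G$.

**Lemma 5.3.** *If no optimal solution in $G^2$ is aligned, then $P_1\times P_2$ contains an optimal solution.*

**Proof.** Let $(X_1,X_2)\in G^2$ be optimal, and let $\sigma$ be the sign vector of $X_1-X_2$. Move $X_1$ along a segment in $G$ on which $\varphi_1^\sigma$ does not exceed its initial value. By (5.2) the solution stays optimal up to and including the first moment at which it becomes aligned. By assumption there is no such moment. So the solution stays optimal and keeps its sign vector.

First move $X_1$ towards $Z_1^\sigma$ for as long as it stays in $G$. It either reaches $Z_1^\sigma$ or stops on an edge of $\mathcal R$. In the second case, move it along this edge to the chosen minimizer. By convexity both moves are of the kind above, and afterwards $X_1\in P_1$. Then treat $X_2$ in the same way. □

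*Algorithm for solving (R2M)*

1. Tabulate $g_j,h_j$ and compute unrestricted minimizers of $f_a$ and $f_b$.
2. For each choice of signs, minimize the value of (5.1) on every interval and evaluate it at every split point.
3. Repeat Step 2 with $x$ and $y$ exchanged.
4. Compute $P_1$ and $P_2$, and find the best pair in $P_1\times P_2$.
5. **Output:** the best solution found.

**Theorem 5.4.** *For every polygonal forbidden region, the algorithm finds an optimal solution of (R2M) in $O(n\log n)$ time, where $n=M+K$.*

**Proof.** All solutions considered are feasible, and by Lemmas 2.1, 5.2 and 5.3 one of them is optimal.

Step 1 takes $O(M\log M)$ time. Steps 2 and 3 take $O(K\log K+K\log M)$ time. By Lemma 5.1 the sets $P_j$, each of size $O(K)$, and the function values at their points are computed in $O(K\log M)$ time.

To find the best pair, treat the four vectors $\sigma$ separately. By (5.2) we need, for each point of $P_1$, the least value of $\varphi_2^\sigma$ among the points of $P_2$ in a closed quadrant at that point. We sweep in the $x$-direction and insert the points of $P_2$ into a balanced search tree, ordered by $y$, which stores subtree minima. This answers all queries in $O(K\log K)$ time. □

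## 6 Conclusions

For general polygonal regions, two is the largest number of interacting facilities for which a near-linear bound is possible, unless 3SUM has a near-linear algorithm. For fixed $M\ge4$, fixed edge directions including the diagonals, and polynomially bounded integer data, improving the exponent of (RNM) is the same task as improving that of $N$-SUM. The lower bounds are reductions; we do not prove an unconditional superlinear bound.

Two questions remain. First, the proof of Theorem 4.2 enumerates $O(M^{2N})$ patterns and needs a bounded number of slopes. We do not know whether many existing facilities or arbitrary slopes make (RNM) strictly harder than $N$-SUM for $N\ge3$. Second, for axis-parallel regions in the $l_1$-norm we have W[1]-hardness and the upper bound of Theorem 4.2, but not the exact exponent.

## References

[Abboud et al., 2014] Abboud, A., Lewi, K., and Williams, R. (2014). Losing weight by gaining edges. *Proceedings of ESA*, 1–12.

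[Alman and Vassilevska Williams, 2026] Alman, J. and Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[Batta et al., 1989] Batta, R., Ghose, A., and Palekar, U. S. (1989). Locating facilities on the Manhattan metric with arbitrarily shaped barriers and convex forbidden regions. *Transportation Science*, 23:26–36.

[Carmel, 2026] Carmel, A. (2026). 3SUM in $O(n^{1.921})$ time via selected-entries subset convolution. arXiv:2612.10907.

[Chan et al., 2026] Chan, T. M., Itakura, R., Ma, Z., and Yu, Y. (2026). 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012.

[de Berg et al., 2008] de Berg, M., Cheong, O., van Kreveld, M., and Overmars, M. (2008). *Computational Geometry: Algorithms and Applications, 3rd Edition.* Springer.

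[Downey and Fellows, 1995] Downey, R. G. and Fellows, M. R. (1995). Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131.

[Dror et al., 2003] Dror, M., Efrat, A., Lubiw, A., and Mitchell, J. S. B. (2003). Touring a sequence of polygons. *Proceedings of STOC*, 473–482.

[Fliege and Nickel, 2000] Fliege, J. and Nickel, S. (2000). An interior point method for multifacility location problems with forbidden regions. *Studies in Locational Analysis*, 14:23–46.

[Gajentaan and Overmars, 1995] Gajentaan, A. and Overmars, M. H. (1995). On a class of $O(n^2)$ problems in computational geometry. *Computational Geometry*, 5:165–185.

[Hamacher and Nickel, 1995] Hamacher, H. W. and Nickel, S. (1995). Restricted planar location problems and applications. *Naval Research Logistics*, 42:967–992.

[Hochbaum and Shanthikumar, 1990] Hochbaum, D. S. and Shanthikumar, J. G. (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37:843–862.

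[Künnemann and Nusser, 2022] Künnemann, M. and Nusser, A. (2022). Polygon placement revisited: (degree of freedom + 1)-SUM hardness and an improvement via offline dynamic rectangle union. *Proceedings of SODA*. arXiv:2111.02544.

[Maier and Hamacher, 2019] Maier, A. and Hamacher, H. W. (2019). Complexity results on planar multifacility location problems with forbidden regions. *Mathematical Methods of Operations Research*, 89:433–484.

[Marx, 2007] Marx, D. (2007). On the optimality of planar and geometric approximation schemes. *Proceedings of FOCS*, 338–348.

[Nederlof et al., 2012] Nederlof, J., van Leeuwen, E. J., and van der Zwaan, R. (2012). Reducing a target interval to a few exact queries. *Proceedings of MFCS*, 718–727.

[Nickel, 1993] Nickel, S. (1993). Bicriterial and restricted planar 2-Median problems. Preprint 242, Department of Mathematics, University of Kaiserslautern.

[Picard and Ratliff, 1978] Picard, J.-C. and Ratliff, H. D. (1978). A cut approach to the rectilinear distance facility location problem. *Operations Research*, 26:422–433.

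[Vassilevska and Williams, 2009] Vassilevska, V. and Williams, R. (2009). Finding, minimizing, and counting weighted subgraphs. *Proceedings of STOC*, 455–464.
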